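# A Short Proof of the Lower Convex Envelope Property for Network Flow Problems with Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-commodity network flow problems with bounded flows and piecewise linear arc costs having finitely many segments. Croxton, Gendron and Magnanti proved that the linear programming relaxation of their extended model minimizes the lower convex envelope of the cost, the envelope being formed in the space of commodity flows before flow balance is imposed. We prove this theorem by rounding all arcs at once and applying Jensen's inequality to the finitely many outcomes. The rounding uses the classical rescaling of disjunctive programming. The proof needs no duality, no extreme points, and no theorem on the envelope of a separable sum. The same construction gives a short proof of those authors' single-path property.

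**Keywords:** multi-commodity network flows, piecewise linear costs, convex envelopes, randomized rounding.

## 1 Introduction

Fixed charges and volume discounts lead to network flow problems whose costs are piecewise linear but not convex. When such a problem is written as a mixed-integer program, it is useful to know which convex function its linear programming (LP) relaxation puts in place of the true cost. Croxton, Gendron and Magnanti [6, Theorem 5] identify this function for their *extended model*, which splits each arc flow by commodity and by cost segment. Our purpose is to give a simpler proof of their theorem.

Consider a directed network with arc set $A$ and node-arc incidence matrix $N$, and a finite set $K$ of commodities with supply and demand vectors $d^k$. The cost on arc $a$ has a finite, nonempty set $S_a=\{1,\dots,|S_a|\}$ of segments, with breakpoints

$$0=b_a^0\le b_a^1\le\dots\le b_a^{|S_a|}=u_a<\infty .$$

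Segment $s$ has slope $c_a^s$ and intercept $f_a^s$; we need no assumption on their signs. A finite vector $M_a=(M_a^k)_{k\in K}\ge 0$ bounds the commodity flows on the arc.

Let $x_a^k$ be the flow of commodity $k$ on arc $a$. We group these flows into vectors $x^k=(x_a^k)_{a\in A}$ and $x_a=(x_a^k)_{k\in K}$. The variable $y_a^s$ indicates that arc $a$ uses segment $s$, and the vector $w_a^s\in\mathbb R^K$ lists the commodity flows assigned to that segment. Its components are the variables $x_a^{ks}$ of [6]. After the variables that only name sums are eliminated, the extended model reads:

$$\min\; C(w,y)=\sum_{a\in A}\sum_{s\in S_a}\left(c_a^s\,\mathbf 1^{\top}w_a^s+f_a^s y_a^s\right) \tag{1}$$

subject to:

$$Nx^k=d^k,\qquad k\in K, \tag{2}$$

$$x_a=\sum_{s\in S_a}w_a^s,\qquad a\in A, \tag{3}$$

$$b_a^{s-1}y_a^s\le \mathbf 1^{\top}w_a^s\le b_a^s y_a^s,\qquad a\in A,\ s\in S_a, \tag{4}$$

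$$0\le w_a^s\le y_a^s M_a,\qquad a\in A,\ s\in S_a, \tag{5}$$

$$y\ge 0,\qquad \sum_{s\in S_a}y_a^s\le 1,\qquad a\in A, \tag{6}$$

$$y_a^s\in\{0,1\},\qquad a\in A,\ s\in S_a. \tag{7}$$

The upper bounds in (5) are the *extended forcing constraints*. The LP relaxation is (1)–(6).

Why should this relaxation produce the lower convex envelope? If we read $y_a^s$ as the probability that arc $a$ uses segment $s$, then a fractional solution is the mean of integral solutions, which need not balance flow. A convex function that stays below the cost of each of them also stays below the cost of their mean.

Section 2 describes the earlier proofs and the ideas we borrow. Section 3 proves the theorem and draws two further results from the proof. Section 4 illustrates the construction, and Section 5 concludes.

## 2 Prior Literature

Croxton, Gendron and Magnanti [5] first established an envelope property for three textbook models of univariate piecewise linear costs. For the extended model, they give two proofs in [6]. The first compares two Lagrangian duals. It invokes a duality theorem of Falk [7] and the integrality property of Geoffrion [8], and shows that $y$ is binary at the extreme points of a single-arc polyhedron. The second classifies these extreme points, examines the slices of the polyhedron obtained by fixing the flows, and combines the arcs through Falk's theorem on the envelope of a separable sum.

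The shortest earlier route that we know comes from disjunctive programming and has two stages. In the first, one recognizes the constraints on a single arc as the formulation of a union of polytopes due to Balas [1] and Jeroslow and Lowe [9]. Its relaxation describes the convex hull of the union, and hence the envelope of the arc cost. Vielma, Ahmed and Nemhauser [12] develop this approach for multivariate piecewise linear functions, and Rockafellar [11, Theorem 5.6] gives the corresponding formula for the convex hull of a family of convex functions. In the second stage, one passes from the arcs to the network, by Falk's result on sums or by the analogous fact about convex hulls of products.

Our proof takes the rescaling $w_a^s/y_a^s$ from this literature; it also appears in the extreme point argument of [6]. Reading fractional variables as probabilities is the randomized rounding of Raghavan and Thompson [10], which Bertsimas, Teo and Vohra [4] use to prove that polyhedra are integral. Zuckerberg [13] gives a related method that represents fractional values by measures of sets. The closest work in technique is that of Bärmann and Schneider [3, Section 8.3], who extend his method and use it to reprove the integrality of the multiple choice model of one continuous univariate function.

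The ingredients are therefore known, and on a single arc our calculation is the classical one. The simplification comes from testing an arbitrary convex minorant of the *total* cost against a rounding of the *whole* network. This makes both the convex hull theorem and the second stage unnecessary. None of the results cited in this section is used in the proofs below.

## 3 The Extended Model

For a fixed $x\in\mathbb R^{A\times K}$, define

$$g(x)=\min_{w,y}\{C(w,y): \text{(3)–(7)}\},\qquad \ell(x)=\min_{w,y}\{C(w,y): \text{(3)–(6)}\},$$

with $\min\emptyset=+\infty$. The feasible sets are compact, so finite minima are attained. The function $g$ is the total cost $\sum_a g_a(x_a)$ defined by equations (11)–(18) of [6]. Both $g$ and $\ell$ are finite exactly on the polytope

$$X=\{x:\ 0\le x_a\le M_a,\ \ \mathbf 1^\top x_a\le u_a,\ \ a\in A\}.$$

Indeed, summing (4) and (5) over the segments and using (3) and (6) gives $x\in X$. Conversely, if $x\in X$, we can assign all of $x_a$ to a segment containing $\mathbf 1^\top x_a$. The *feasible region* $F$ consists of the points of $X$ that satisfy (2).

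The *lower convex envelope* of $g$ is the largest convex function $h:\mathbb R^{A\times K}\to\mathbb R\cup\{+\infty\}$ with $h\le g$. Forming it on $X$, or on any convex set containing $X$, gives the same values there, since a convex function on such a set extends by $+\infty$.

### 3.1 The Lower Convex Envelope Property

**Theorem 1** *The function $\ell$ is the lower convex envelope of $g$. Consequently, the optimal value of the LP relaxation (1)–(6) is the minimum of this envelope over $F$.*

**Proof:** Dropping (7) cannot raise a minimum, so $\ell\le g$. The function $\ell$ is convex, because a convex combination of two solutions of (3)–(6) is again a solution, and its cost is the same combination of their costs. It remains to show that every convex $h\le g$ satisfies $h\le\ell$, that is, $h(x)\le C(w,y)$ for every solution $(x,w,y)$ of (3)–(6).

On each arc $a$, draw at most one segment, choosing $s$ with probability $y_a^s$, as (6) allows. Independent draws will do. Set

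$$(\tilde w_a^s,\tilde y_a^s)=\begin{cases}(w_a^s/y_a^s,\ 1)&\text{if $s$ is drawn on arc $a$,}\\ (0,\ 0)&\text{otherwise,}\end{cases}\qquad\quad \tilde x_a=\sum_{s\in S_a}\tilde w_a^s. \tag{8}$$

A segment with $y_a^s=0$ is never drawn, and has $w_a^s=0$ by (5). Thus $(\tilde x,\tilde w,\tilde y)$ is well defined and has mean $(x,w,y)$.

Each of the finitely many outcomes satisfies (3), (6) and (7) by construction. It satisfies (4) and (5) because these inequalities survive multiplying the pair $(w_a^s,y_a^s)$ by a nonnegative number. Hence $h(\tilde x)\le g(\tilde x)\le C(\tilde w,\tilde y)$. Since $h$ is convex and $C$ is linear,

$$h(x)\ \le\ \mathbb E\,h(\tilde x)\ \le\ \mathbb E\,C(\tilde w,\tilde y)\ =\ C(w,y).$$

This proves the first statement. For the second, minimize in (1)–(6) over $(w,y)$ and then over $x$, which gives $\min_{x\in F}\ell(x)$. ■

The second statement is Theorem 5 of [6]. The first, applied to one arc, is the pointwise statement in the appendix of [6]. Since $\ell$ is the sum of its single-arc counterparts, it also follows that the envelope of $\sum_a g_a$ is the sum of the envelopes of the $g_a$.

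### 3.2 The Single-Path Property

Suppose each commodity has one origin and one destination, and $M_a^k$ equals its supply. Proposition 6 of [6] states that the LP relaxation has an integral optimal solution if some optimal solution routes every commodity on a single path. In such a solution each $x_a^k$ is $0$ or $M_a^k$, and this is all we need.

**Proposition 2** *Suppose an optimal solution $(x,w,y)$ of (1)–(6) has $x_a^k\in\{0,M_a^k\}$ for all $a$ and $k$. Then some optimal solution of (1)–(6) has the same flow $x$ and satisfies (7).*

**Proof:** Apply (8). The variable $\tilde x_a^k$ lies in $[0,M_a^k]$ and its mean is an endpoint of this interval, so it is constant. Every outcome therefore has flow $x$ and satisfies (2)–(7). At least one outcome costs no more than the mean, $C(w,y)$. ■

### 3.3 Linked Arcs

The proof of Theorem 1 works for any joint distribution of the draws with the prescribed probabilities on each arc. It therefore covers some models in which $g$ does not separate by arc. Consider constraints of the form

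$$\sum_{s\ge i}y_a^s\le\sum_{s\ge j}y_{a'}^s,\qquad\text{where } a,a'\in A,\ i\in S_a,\ j\in S_{a'}. \tag{9}$$

Such a constraint lets arc $a$ use segment $i$ or higher only if arc $a'$ uses segment $j$ or higher. Bärmann, Gellermann, Merkert and Schneider [2] study monotone links of this kind between multiple choice variables. Rounding with a common threshold, in the manner of [4], preserves them.

**Proposition 3** *Theorem 1 remains true if any collection of constraints (9) is added to the model and to the definitions of $g$ and $\ell$, with $F$ unchanged and $g$ and $\ell$ now allowed to be infinite on part of $X$.*

**Proof:** Take one number $t$ uniformly from $[0,1)$. On each arc $a$, draw the segment $s$, if there is one, for which $\sum_{r>s}y_a^r\le t<\sum_{r\ge s}y_a^r$. This event has probability $y_a^s$. Arc $a$ draws segment $i$ or higher exactly when $t<\sum_{r\ge i}y_a^r$, so every outcome inherits (9) from $y$. The rest of the proof of Theorem 1 is unchanged. ■

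## 4 Geometric Interpretation

We return to the model (1)–(7). Construction (8) spreads a flow $x$ over finitely many points of $X$ whose center of mass is $x$. The extended forcing constraints keep these points inside $X$.

For example, take one arc with two commodities, $M_a=(1,1)$, and a single segment $[0,2]$ with slope 0 and intercept 1. Without the upper bounds in (5), the flow $(1,0)$ admits $y=1/2$. Rescaling sends it to $(2,0)$, outside the unit square $X$, so the cost $1/2$ is not certified by points of $X$. With these bounds, the relaxed cost is $\max\{x_a^1,x_a^2\}$, which is the envelope on the square.

The points need not lie in $F$. Take one commodity with supply 3 and two parallel arcs, each with the cost just described and with $M_a=3$. Then $X=[0,2]^2$, the region $F$ is the line segment from $(1,2)$ to $(2,1)$, and $\ell(x)=(x_1+x_2)/2$ on $X$. For $x=(3/2,3/2)$ and $y=(3/4,3/4)$, a common threshold gives the flow $(2,2)$ with probability $3/4$ and the flow $(0,0)$ with probability $1/4$. Neither is in $F$, and their mean cost is the LP value, $3/2$.

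In this example every feasible flow uses both arcs and costs 2. Restricting $g$ to $F$ before forming the envelope would thus give the value 2. The envelope must be formed before flow balance is imposed, as it is in [6] and in Theorem 1.

## 5 Conclusions

We have derived the lower convex envelope property of the extended model from two features of its constraints: the segment variables on each arc are probabilities of disjoint events, and the forcing constraints are homogeneous in each segment's variables. One rounding of the network and one use of Jensen's inequality then prove the theorem, with no assumptions beyond those of [6]. The same rounding yields the single-path property and accommodates the linking constraints (9).

## References

[1] Balas, E. (1985), Disjunctive Programming and a Hierarchy of Relaxations for Discrete Optimization Problems. *SIAM Journal on Algebraic and Discrete Methods* 6, 466-486.

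[2] Bärmann, A., T. Gellermann, M. Merkert and O. Schneider (2018), Staircase Compatibility and its Applications in Scheduling and Piecewise Linearization. *Discrete Optimization* 29, 111-132.

[3] Bärmann, A. and O. Schneider (2021), Set Characterizations and Convex Extensions for Geometric Convex-Hull Proofs. arXiv:2101.09267.

[4] Bertsimas, D., C. Teo and R. Vohra (1999), On Dependent Randomized Rounding Algorithms. *Operations Research Letters* 24, 105-114.

[5] Croxton, K.L., B. Gendron and T.L. Magnanti (2003), A Comparison of Mixed-Integer Programming Models for Nonconvex Piecewise Linear Cost Minimization Problems. *Management Science* 49, 1268-1273.

[6] Croxton, K.L., B. Gendron and T.L. Magnanti (2004), Variable Disaggregation in Network Flow Problems with Piecewise Linear Costs. Publication CRT-2004-05, Centre de recherche sur les transports, Université de Montréal. Journal version: *Operations Research* 55 (2007), 146-157. Our citations use the numbering of the report.

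[7] Falk, J.E. (1969), Lagrange Multipliers and Nonconvex Programs. *SIAM Journal on Control* 7, 534-545.

[8] Geoffrion, A.M. (1974), Lagrangean Relaxation for Integer Programming. *Mathematical Programming Study* 2, 82-114.

[9] Jeroslow, R.G. and J.K. Lowe (1984), Modelling with Integer Variables. *Mathematical Programming Study* 22, 167-184.

[10] Raghavan, P. and C.D. Thompson (1987), Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs. *Combinatorica* 7, 365-374.

[11] Rockafellar, R.T. (1970), *Convex Analysis*. Princeton University Press, Princeton, NJ.

[12] Vielma, J.P., S. Ahmed and G. Nemhauser (2010), Mixed-Integer Models for Nonseparable Piecewise-Linear Optimization: Unifying Framework and Extensions. *Operations Research* 58, 303-315.

[13] Zuckerberg, M. (2016), Geometric Proofs for Convex Hull Defining Formulations. *Operations Research Letters* 44, 625-629.
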